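# Walking Back and Forth in Las Vegas: Finite Automata Trade States for Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

A gambler with little memory can compare two slot machines by alternating between them. A gambler who prefers to stay seated must instead remember how good the other machine was. We determine the rate of exchange between these two resources. For a fixed number of arms, the best worst-case average regret of a probabilistic finite automaton (PFA) that has $S$ states and switches arms $W$ times in expectation is

$$\Theta\Big(\frac1S+\frac1{S^{1/2}W^{1/4}}\Big).$$

The lower bound holds however long the PFA is allowed to play. The upper bound is attained in polynomial time by a PFA that lets its aspiration level follow recent rewards and credits an arm for raising it. For two arms, $N$ steps, and a unit cost for switching, the minimax regret is $\Theta(N/S+N^{4/5}S^{-2/5}+\sqrt N)$. Thus, a switching cost raises the number of states needed for regret $O(\sqrt N)$ from $N^{1/2}$ to $N^{3/4}$.

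## 1 INTRODUCTION

Finite automata give a simple way of asking which features of behavior are forced by limited memory. Liu and Halpern (2020) use them to study multi-armed bandits (MABs), and propose two protocols. The *elimination tournament* compares two arms by playing them alternately and counting the difference in successes. The *aspiration-level protocol* plays one arm at a time, and compares it with a remembered standard. The two perform similarly in their simulations. Liu and Halpern find the second more plausible, in part because a gambler is unlikely to cross the casino after every pull.

This leaves open what the gambler pays for staying seated. With two arms, a tournament that is accurate to within $\epsilon$ needs a counter with about $1/\epsilon$ values. The aspiration-level protocol needs such a counter and also about $1/\epsilon$ possible levels, for a total of about $1/\epsilon^2$ states. Is the extra factor unavoidable? How much of it does a gambler save by walking occasionally?

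We answer both questions up to constant factors. For a fixed number of arms, average regret $\epsilon$ with $W$ expected switches takes

$$\Theta\Big(\frac1\epsilon+\frac1{\epsilon^2\sqrt W}\Big)$$

states. A constant number of switches forces order $\epsilon^{-2}$ states, and $O(1/\epsilon)$ states force order $\epsilon^{-2}$ switches. Between these extremes, halving the number of states costs four times as much walking.

The two extremes have classical counterparts. Hellman and Cover (1970) found the optimal finite-memory test of two simple hypotheses, and Cover and Hellman (1970) solved the two-armed bandit whose reward distributions are known up to order. In these problems, $S$ states resolve differences of order $1/S$. Leighton and Rivest (1986) showed that $S$ states can *estimate* an unknown probability only to within order $1/\sqrt S$. Jain and Tyagi (2018) explained the gap between the two rates; see Berg, Ordentlich, and Shayevitz (2024) for a survey. None of these results limits switching. Ours shows that comparing two unknown arms moves from the estimation rate to the testing rate as switches become available.

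Limited switching and batching have been studied without memory constraints (Perchet et al. 2016; Simchi-Levi and Xu 2019). There are also algorithms that store only a few words or arms (Liau et al. 2018; Assadi and Wang 2020). The closest work on a joint constraint is that of Huang et al. (2026), extended to Lipschitz bandits by Lyu and Huang (2026). Huang et al. show that near-minimax regret with $K$ arms and $\beta$ bits requires $\Omega(K/\beta)$ batches. Their bottleneck is remembering which of many arms are good, and it disappears when $K$ is fixed. Ours is numerical precision, and it is already present with two arms.

Our lower bound starts from Leighton and Rivest's use of the Markov chain tree theorem. Roughly speaking, their argument says that one visit to an arm carries Fisher information $O(S)$ at a typical success probability. Adding this over the visits would give only $SW\gtrsim\epsilon^{-2}$. To get $S\sqrt W\gtrsim\epsilon^{-2}$, we must account for the states that are occupied carrying old evidence through a new visit. We do so by replacing everything that the automaton does away from one arm by a walk on a line. The replacement preserves the automaton's sensitivity to that arm exactly, and it reweights spanning forests by a factor of at most $e^{O(\sqrt W)}$.

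The matching protocol combines the two protocols of Liu and Halpern. Its aspiration level is a running average of recent rewards. It changes arms at random times, and keeps a coarse tally of which arm tends to raise the level. So it judges each arm by contrast with what it has become used to.

## 2 MULTI-ARMED BANDITS AND SWITCHING

In this section, we describe the model, state the tradeoff, and prove the lower bound.

### 2.1 BANDITS AND AUTOMATA

We use the model of Liu and Halpern (2020). A *$K$-armed bandit*, for $K\ge2$, is a vector $B=(\mu_1,\ldots,\mu_K)\in[0,1]^K$. Each pull of arm $k$ independently pays 1 with probability $\mu_k$, and 0 otherwise. Let $\mu^*=\max_k\mu_k$.

A PFA $M$ has a finite set $Q$ of states, an initial state, an action function $\gamma$, and a transition function $\delta$. In state $q$, it draws an arm $a$ from the distribution $\gamma(q)$, observes the reward $o$, and draws its next state from $\delta(q,(a,o))$. It has no clock. Let $q_t$ and $a_t$ be the state and the arm at step $t$, and define

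$$Reg(M,B,N)=\sum_{t=1}^N\mathbb E[\mu^*-\mu_{a_t}],\qquad Sw(M,B,N)=\sum_{t=2}^N\Pr(a_t\ne a_{t-1}).$$

**Definition 2.1.** $M$ is *$(\epsilon,W)$-good for horizon $N$* if $Reg(M,B,N)\le\epsilon N$ and $Sw(M,B,N)\le W$ for all $B$. It is *$(\epsilon,W)$-good in the limit* if $\limsup_N Reg(M,B,N)/N\le\epsilon$ and $\sup_N Sw(M,B,N)\le W$ for all $B$.

### 2.2 THE TRADEOFF

Let $\epsilon_K(S,W)$ be the infimum of those $\epsilon$ for which some PFA with at most $S$ states is $(\epsilon,W)$-good in the limit.

**Theorem 2.1.** *Fix $K\ge2$. For all $S$ and $W$ larger than a constant depending on $K$,*

$$\epsilon_K(S,W)=\Theta\Big(\frac1S+\frac1{S^{1/2}W^{1/4}}\Big),$$

*where the implied constants depend only on $K$.*

We prove the upper bound in Section 3. The lower bound holds in a stronger form, which is uniform in the horizon and the number of arms.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. If an $S$-state PFA is $(\epsilon,W)$-good for some horizon or in the limit, where $\epsilon>0$, then $1/\epsilon\le CS$ and*

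$$\frac1\epsilon\le C\left(\sqrt{\frac SK}\,\Big(1+\frac WK\Big)^{1/4}+\Big(1+\frac WK\Big)^{1/2}\right).\tag{1}$$

The first inequality is of the Hellman–Cover type; the new one is (1). For fixed $K$ and $1\le W\le S^2$, the right side of (1) is $O(S^{1/2}W^{1/4})$. For $W>S^2$, the term $1/S$ dominates in Theorem 2.1. So the lower bound of Theorem 2.1 follows.

It is worth seeing why the proof needs more than two hypotheses. If the success probabilities of two arms are known up to order, a PFA can test the first arm against their midpoint. This takes $O(1/\epsilon)$ states and at most one switch. The difficulty is that the gambler does not know the level at which the arms are close. We therefore average over that level.

### 2.3 HOW SENSITIVE CAN AN AUTOMATON BE?

Write $\mu=\mu(\theta)=e^\theta/(1+e^\theta)$.

**Definition 2.2.** A *test* is a finite Markov chain with transition matrix $P_\theta=\mu P^1+(1-\mu)P^0$, where $P^0$ and $P^1$ are stochastic. It has a start state and two absorbing states, *yes* and *no*, and it is absorbed with probability 1 from every state. A state is *active* if its rows in $P^0$ and $P^1$ differ. We write $y(\theta)$ for the probability of answering yes.

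Let $U$ be a set of states other than start, yes, and no. An *exit forest* $F$ assigns a successor $F(u)$ to each $u\in U$, in such a way that following successors always leads out of $U$. Put

$$\mathrm{wt}_\theta(F)=\prod_{u\in U}\big(e^\theta P^1(u,F(u))+P^0(u,F(u))\big),\qquad \psi_U(\theta)=\ln\sum_F\mathrm{wt}_\theta(F).$$

The sum is a nonzero polynomial in $e^\theta$ of degree at most $|U|$, with nonnegative coefficients. Hence $\psi_U$ is convex and $0\le\psi_U'\le|U|$.

We use two standard facts (see Leighton and Rivest 1986).

- By the *matrix-tree theorem*, $\sum_F\mathrm{wt}_\theta(F)=(1+e^\theta)^{|U|}\det(I-P_\theta|_U)$. Thus, $\psi_U$ depends only on the transitions within $U$.
- Consider a finite continuous-time chain in which some state can be reached from all the others. By the *Markov chain tree theorem*, the stationary probability of a state $i$ is proportional to the total weight $T_i$ of the spanning trees directed toward $i$. Here the weight of a tree is the product of its rates.

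**Lemma 2.1.** *Suppose that the active states of a test lie in $U\cup V$, where $U$ is as above and $V$ is a set of nonabsorbing states disjoint from $U$. Suppose that, at $\theta_0$, the expected number of entries into $U$ from outside is at most $w$, and the expected number of steps spent in $V$ is at most $w'$. Then, for all $\alpha>0$,*

$$|y'(\theta_0)|\le\psi_U'(\theta_0+\alpha)-\psi_U'(\theta_0-\alpha)+\frac{5\sqrt w}{\alpha}+\frac{\sqrt{w'}}4.$$

Note that the time spent in $U$ is unrestricted.

*Proof.* **Step 1: splitting the derivative.** At $\theta_0$, let $h(z)$ be the probability of answering yes from state $z$, and let $G(z)$ be the expected number of steps spent at a nonabsorbing state $z$. These quantities stay fixed as $\theta$ varies. Differentiating the linear equations for the absorption probabilities gives

$$y'(\theta_0)=\sum_zG(z)\,(P'h)(z),\qquad P'=\mu(1-\mu)(P^1-P^0).$$

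Let $v(z)$ be the variance of $h$ after one step from $z$. Since the step is a mixture, $v(z)\ge\mu(1-\mu)\big((P^1h-P^0h)(z)\big)^2$, so $|(P'h)(z)|\le\frac12\sqrt{v(z)}$. At $\theta_0$, the value of $h$ along the run is a martingale in $[0,1]$, so $\sum_zG(z)v(z)\le1/4$. By Cauchy–Schwarz, the states of $V$ contribute at most $\sqrt{w'}/4$ in absolute value.

For $u\in U$, let $g_u$ be the expected number of entries into $U$ at $u$, again at $\theta_0$. Then $\sum_ug_u\le w$ and $G|_U=g(I-P_{\theta_0}|_U)^{-1}$. Let $Y_u$ be the value of $h$ at the first state outside $U$ of a run started at $u$. We have $\mathbb E_{\theta_0}Y_u=h(u)$, and the derivative of the vector $(\mathbb E_\theta Y_u)_u$ at $\theta_0$ is $(I-P_{\theta_0}|_U)^{-1}(P'h)|_U$. So the contribution of $U$ is

$$D=\frac{d}{d\theta}\sum_{u\in U}g_u\,\mathbb E_\theta Y_u\,\Big|_{\theta_0}.$$

It remains to bound $|D|$.

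**Step 2: replacing the outside of $U$ by a line.** For $x\in[0,1]$, let

$$\ell(x)=\sum_{u\in U}g_u\big(\mathbb E_{\theta_0}(Y_u-x)_+-(h(u)-x)_+\big).$$

(Such potential functions are familiar from Skorokhod embedding; see Chacon and Walsh 1976.) Along the run, $(h-x)_+$ is a submartingale, and $\ell(x)$ is its expected increase over the steps taken from $U$. Its expected increase over all steps is $h_0(1-x)-(h_0-x)_+$, where $h_0=h(\text{start})$. Therefore

$$0\le\ell(x)\le x(1-x).$$

Let $0=x_0<\cdots<x_d=1$ be the values of $h$, and let $\lambda_i=1-\ell(x_i)$. Then $\lambda_i\ge3/4$ and $\lambda_0=\lambda_d=1$. Define a continuous-time chain on $U$ together with new *points* $0,\ldots,d$, with the following edges.

- From point $i$ to each neighbor $i\pm1$ that exists, there is an edge of rate $\lambda_i/|x_{i\pm1}-x_i|$.
- From point $i$ to each $u\in U$ with $h(u)=x_i$, there is an edge of rate $g_u$.
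- For each $u\in U$ and each state $z$ of the test, there is an edge out of $u$ of rate $P_\theta(u,z)$. It leads to $z$ if $z\in U$, and otherwise to the point $i$ with $x_i=h(z)$.

Only edges of the last kind depend on $\theta$. Every point can be reached from every state, so there is a unique stationary distribution $\pi_\theta$, and it is positive on the points.

Given a function $f$ on $\{x_0,\ldots,x_d\}$, let $\nabla_if$ be its slope between $x_i$ and $x_{i+1}$, with $\nabla_{-1}f=\nabla_df=0$. Extend $f$ to $U$ by $f(u)=\mathbb E_\theta f(Y_u)$. The generator applied to $f$ vanishes on $U$, and at point $i$ it equals

$$\mathcal L_\theta f(i)=\lambda_i(\nabla_if-\nabla_{i-1}f)+\sum_{u:\,h(u)=x_i}g_u\big(\mathbb E_\theta f(Y_u)-f(x_i)\big).$$

Thus, the restriction of $\pi_\theta$ to the points is stationary for the irreducible generator $\mathcal L_\theta$.

For $f(x)=(x-x_j)_+$ with $j<d$, we get

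$$\sum_i\mathcal L_{\theta_0}f(i)=\lambda_j-\lambda_d+\ell(x_j)=0.$$

These functions and the constants span all functions on the points. So $\pi_{\theta_0}$ is constant on the points.

Now take $f(x)=x$. Stationarity gives

$$\pi_\theta(d)-\pi_\theta(0)=\sum_i\pi_\theta(i)\sum_{u:\,h(u)=x_i}g_u\big(\mathbb E_\theta Y_u-h(u)\big).$$

The inner sums vanish at $\theta_0$. Differentiating there, dividing by the common value of $\pi_{\theta_0}(i)$, and using the tree theorem, we obtain

$$D=\frac d{d\theta}\ln\frac{\pi_\theta(d)}{\pi_\theta(0)}\Big|_{\theta_0}=\frac d{d\theta}\ln\frac{T_d(\theta)}{T_0(\theta)}\Big|_{\theta_0}.\tag{2}$$

**Step 3: counting trees.** In a spanning tree directed toward $d$, the edges out of states of $U$ form an exit forest. Hence

$$(1+e^\theta)^{|U|}\,T_d(\theta)=\sum_F\mathrm{wt}_\theta(F)\,\Phi(F),$$

where $\Phi(F)$ is the total weight of the choices of edges out of $0,\ldots,d-1$ that complete $F$ to a tree. It does not depend on $\theta$. Let $A=\prod_{i<d}\lambda_i/(x_{i+1}-x_i)$. We claim that, for every $F$,

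$$A\le\Phi(F)\le Ae^{L},\qquad\text{where }L=\tfrac52\sqrt w.\tag{3}$$

Sending every point to the right always completes $F$, which gives the lower bound.

For the upper bound, consider a completion in which exactly the points $i_1<\cdots<i_r$ send their edges into $U$, and set $i_{r+1}=d$. Two neighbors cannot point at each other. So all points to the left of $i_1$ point right. Strictly between $i_a$ and $i_{a+1}$, an initial block of points (possibly empty) points left and the rest point right. This leaves exactly one gap $[x_i,x_{i+1}]$ in that stretch unused.

Relative to $A$, an unused gap contributes its length as a factor. Summing over the choice of gap gives $x_{i_{a+1}}-x_{i_a}$. Writing $\bar g_i=\sum_{u:\,h(u)=x_i}g_u$, we get

$$\frac{\Phi(F)}A\le\sum_{r\ge0}\ \sum_{i_1<\cdots<i_r<d}\ \prod_{a=1}^r\frac{\bar g_{i_a}}{\lambda_{i_a}}\,(x_{i_{a+1}}-x_{i_a}).$$

The $r$ lengths sum to at most 1, so their product is at most $r^{-r}\le1/r!$. Also, $\sum_i\bar g_i/\lambda_i\le4w/3$. Therefore

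$$\frac{\Phi(F)}A\le\sum_{r\ge0}\frac{(4w/3)^r}{(r!)^2}\le e^{2\sqrt{4w/3}}\le e^L.$$

This proves (3). (The last calculation is the usual growth estimate for a Kreĭn string; see Dym and McKean 1976.)

**Step 4: convexity.** The function $\varphi=\ln\big((1+e^\theta)^{|U|}T_d/A\big)$ is convex, being the logarithm of a polynomial in $e^\theta$ with nonnegative coefficients. By (3), $\psi_U\le\varphi\le\psi_U+L$. Bounding $\varphi'(\theta_0)$ by the slopes of the chords on either side gives

$$\psi_U'(\theta_0-\alpha)-L/\alpha\le\varphi'(\theta_0)\le\psi_U'(\theta_0+\alpha)+L/\alpha.$$

Exchanging left and right in Step 3, the same bounds hold for the corresponding function built from $T_0$. By (2), $D$ is the difference of these two derivatives. So $|D|\le\psi_U'(\theta_0+\alpha)-\psi_U'(\theta_0-\alpha)+2L/\alpha$, as required. ∎

### 2.4 PROOF OF THE LOWER BOUND

*Proof of Theorem 2.2.* Suppose first that $M$ is $(\epsilon,W)$-good for horizon $N$. Let $\eta=1200\epsilon$. We may assume that $\eta\le1$, since otherwise both inequalities are trivial. Let $J=\lfloor1/\eta\rfloor$.

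For $0\le j<J$, let $B_j$ be the bandit in which all arms have mean $\mu(j\eta)$. Let $B_{j,k}$ be obtained from $B_j$ by raising arm $k$ to $\mu((j+1)\eta)$. Since $\mu'\ge1/6$ on $[0,1]$, arm $k$ is best in $B_{j,k}$ by at least $\eta/6$.

**Marked steps.** The pairs $(q_t,a_t)$ form a Markov chain. Let $U_k$ consist of the pairs $(q,k)$ with $\gamma(q)(k)>1/2$, and let $V_k$ consist of the other pairs $(q,k)$. Then $\sum_k|U_k|\le S$. Call a step *$k$-marked* if its pair is in $V_k$ or if it enters $U_k$. (Being in $U_k$ at step 1 counts as entering.)

Consider the first $N$ steps. Let $s_k$ be the number of *visits* to arm $k$, that is, maximal blocks of consecutive pulls of $k$. Then $\sum_k\mathbb Es_k\le W+1$. Let $v_k$ be the number of steps in $V_k$ that do not begin a visit. If $a_{t-1}=k$ and $\gamma(q_t)(k)\le1/2$, the visit is at least as likely to end as to continue. Hence $\mathbb Ev_k\le\mathbb Es_k$.

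There are at most $s_k+v_k$ steps in $V_k$, and every entry into $U_k$ either begins a visit or follows such a step. So the expected number of $k$-marked steps is at most $5\,\mathbb Es_k$.

**The tests.** Let $w=250(1+W/K)$. For each $j$ and $k$, run $M$ with arm $k$ at mean $\mu(\theta)$ and the other arms at $\mu(j\eta)$. Each time a pair $(q_t,a_t)$ is generated, do the following.

1. If the step is $k$-marked, stop and answer yes with probability $1/w$.
2. If still running, stop with probability $1-e^{-4/N}$, and answer yes exactly if $a_t=k$.

This defines a test whose states are the pairs together with start, yes, and no. Let $y_{j,k}(\theta)$ be its probability of answering yes. Its active states lie in $U_k\cup V_k$. By the first rule, it has at most $w$ marked steps in expectation, for every $\theta$. Its transitions within $U_k$ do not depend on $j$, so neither does $\psi_k=\psi_{U_k}$.

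Represent the second rule by a geometric time $\tau$ that is independent of the unstopped run. We have $\Pr(\tau>N)=e^{-4}<1/50$ and $\Pr(\tau=t)\le4/N$ for all $t$. On $B_{j,k}$, the answer no requires $a_\tau\ne k$, so

$$1-y_{j,k}((j+1)\eta)\le\frac1{50}+\frac4N\cdot\frac{\epsilon N}{\eta/6}=\frac2{50}.$$

On $B_j$,

$$y_{j,k}(j\eta)\le\Pr(a_\tau=k)+\frac1{50}+\frac{5\,\mathbb Es_k}w.$$

The average of the right side over $k$ is at most $1/2+2/50$. Thus, for each $j$,

$$\sum_{k=1}^K\int_{j\eta}^{(j+1)\eta}y_{j,k}'(\theta)\,d\theta\ge\frac25K.\tag{4}$$

**Averaging over the level.** Since $0\le\psi_k'\le|U_k|$,

$$\int_0^1\big(\psi_k'(\theta+\alpha)-\psi_k'(\theta-\alpha)\big)d\theta=\int_{1-\alpha}^{1+\alpha}\psi_k'-\int_{-\alpha}^{\alpha}\psi_k'\le2\alpha|U_k|.$$

Sum (4) over $j$, and apply Lemma 2.1 with $w'=w$. This gives

$$\frac25JK\le2\alpha S+\frac{5K\sqrt w}\alpha+\frac{K\sqrt w}4.$$

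Taking $\alpha=(K\sqrt w/S)^{1/2}$, we get $\frac25J\le7\sqrt{S/K}\,w^{1/4}+\sqrt w/4$. Since $J\ge1/(2400\epsilon)$, this proves (1).

For the other inequality, apply Lemma 2.1 with $U=U_k\cup V_k$, $V=\emptyset$, and $w'=0$, and let $\alpha\to\infty$. This gives $|y_{j,k}'|\le S$, so (4) implies that $S\eta\ge2/5$.

Finally, the argument used the hypothesis on only finitely many bandits, which do not depend on $N$. If $M$ is $(\epsilon,W)$-good in the limit, we can therefore run it with $2\epsilon$ and a sufficiently large $N$. ∎

## 3 AN OPTIMAL FAMILY OF PFAS

We now construct automata that meet the lower bound. We first recall the estimator on which they are based.

### 3.1 SAMANIEGO'S COUNTER

Samaniego (1973) estimates a success probability using a counter $r\in\{0,\ldots,b\}$; see also Leighton and Rivest (1986). On observing a reward $o$, draw a bit $v$ that is 1 with probability $r/b$, and replace $r$ by $r+o-v$. We call this a *learning step*. In Liu and Halpern's terms, $v$ is the reward of a virtual arm with aspiration level $r/b$, and the comparison moves the aspiration level itself.

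Equivalently, $r$ counts the ones in $b$ cells, and a learning step overwrites a uniformly chosen cell with $o$. Once every cell has been overwritten with a reward from an arm of mean $\mu$, the counter has distribution $\mathrm{Bin}(b,\mu)$. So it has a memory of about $b$ steps, and its fluctuations have size about $\sqrt b$.

### 3.2 THE MOVING-ASPIRATION PROTOCOL

The protocol compares two arms, which we label $1$ and $-1$. It has integer parameters $m\ge1$ and $n\ge4$. Let $b=m^2$ and $p=1/(2b+1)$.

- A state has the form $(\sigma,r,d)$, where $\sigma=\pm1$ is the arm being played, $r\in\{0,\ldots,b\}$, and $d$ is an integer. Its *score* is $X=d+\sigma r/m$, and we require $|X|<n$.
- With probability $1-p$, the PFA takes a learning step, leaving $\sigma$ and $d$ unchanged.
- With probability $p$, it ignores the reward and takes a *switching step*. In such a step, it *gives up* with probability $1/n^2$ and settles on the current arm. Otherwise, it adds $2\sigma r/m$ to $d$, rounds randomly to a neighboring integer so as to preserve the mean, and replaces $\sigma$ by $-\sigma$.
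- If a step makes $X\ge n$, the PFA settles on arm $1$. If it makes $X\le-n$, the PFA settles on arm $-1$.

A switch changes the score only by a rounding error. So the score goes up when arm $1$ raises the aspiration level or arm $-1$ lowers it. The score is measured in units of the counter's own fluctuations, which is why rounding does little harm. There are at most $4n(b+1)$ states, not counting the settled ones.

The protocol begins in state $(1,r_0,-\lfloor r_0/m\rfloor)$. A *cold start* takes $r_0=0$. A *warm start* obtains $r_0$ by first taking learning steps on arm $-1$ from $r=0$, stopping after each with probability $1/(b^2mn)$.

Because of the rule for giving up, the protocol settles from any state $(\sigma,r,d)$ within $n^2/p\le3bn^2$ expected steps, and makes at most $n^2$ expected switches.

**Lemma 3.1.** *Suppose that $\mathrm{Var}(r_0)\le b/2$ and $|\mathbb Er_0-b\mu_{-1}|\le mn/4$. Let $\Delta=|\mu_1-\mu_{-1}|>0$. Then the protocol settles on the worse arm with probability $O(1/(mn\Delta))$. Not counting any warm-up, it settles in $O(mn/\Delta)$ expected steps.*

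*Proof.* The dynamics are symmetric under $(\sigma,d)\mapsto(-\sigma,-d)$. So we may assume that $\mu_1>\mu_{-1}$, provided that we allow either initial arm $\sigma_0$. We then have $|X_0|<1$ and $\mathbb Er_0=b\mu_{-\sigma_0}+f_0$, where $|f_0|\le mn/4$.

Consider the process with the thresholds and the rule for giving up removed. Let $\mathcal G$ be the $\sigma$-field recording which steps are switching steps.

**Decomposing the score.** Let $\rho_0=\mu_{-\sigma_0}$. In a learning step, replace $\rho$ by $\rho+(\mu_\sigma-\rho)/b$ and $f$ by $(1-1/b)f$. In a switching step, leave both unchanged. Then $\rho_t$ is $\mathcal G$-measurable and stays in $[\mu_{-1},\mu_1]$.

Let $e_t=r_t-b\rho_t-f_t$. A learning step replaces $e$ by $(1-1/b)e+\xi$, where $\xi$ has mean 0 and variance at most $1/2$ given $\mathcal G$ and the past. By induction, $\mathbb E[e_t^2\mid\mathcal G]\le b/2$. So $z_t=\sigma_te_t/m$ satisfies

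$$\mathbb E[z_t^2\mid\mathcal G]\le1/2.\tag{5}$$

Write $X_t=X_0+D_t+F_t+H_t$, where:

- $D$ accumulates the changes due to $\rho$. Its increment in a learning step is $\sigma(\mu_\sigma-\rho)/m\in[0,1]$.
- $F$ accumulates the changes due to $f$. Since $f$ moves monotonically toward 0, $|F_t|\le|f_0|/m\le n/4$.
- $H$ accumulates the changes of $z$ in learning steps and the rounding errors in switching steps.

**The signal.** Let $y=\sigma m\big(\rho-(\mu_1+\mu_{-1})/2\big)$. Then $y_t\ge y_0=-m\Delta/2$. A learning step adds $\Delta/(2m)-y/b$ to both $D$ and $y$. A switching step fixes $D$ and negates $y$. Since $(1-p)/(2b)=p$, the conditional expected increment of $D-y/2$ is

$$(1-p)\Big(\frac\Delta{4m}-\frac y{2b}\Big)+py=\frac{(1-p)\Delta}{4m}\ge\frac\Delta{6m}.$$

Let $\tau$ be the first time that $D_t\ge2n$. It is a $\mathcal G$-measurable stopping time. Optional stopping at $\min(\tau,t)$, together with $y_t\ge y_0$, gives

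$$\mathbb E\tau\le\frac{6m(2n+1)}\Delta\le\frac{18mn}\Delta.\tag{6}$$

**The noise.** In a learning step, the increment of $z$ has conditional mean $-z/b$ and second moment at most $(z^2+1/2)/b$. In a switching step, it is $-2z$. A rounding error has mean 0 and variance at most $1/4$.

Using $(1-p)/(2b)=p$ again, we see that $R_t=H_t-(z_t-z_0)/2$ is a martingale. Its increments have conditional second moment at most

$$\frac{z^2+1/2}{4b}+p\Big(z^2+\frac14\Big)\le\frac{1+z^2}b.$$

The conditional expected increment of $(z-z_0)^2$ is at most

$$-8p\,z(z-z_0)+\frac{z^2+1/2}b+4pz^2\le\frac{z_0^2+3z^2+1/2}b.$$

Let $T\le\tau$ be a stopping time. Sum these nonnegative bounds over $t<\tau$, condition on $\mathcal G$, and use (5). With Fatou's lemma, we obtain $\mathbb ER_T^2\le\frac32\mathbb E\tau/b$ and $\mathbb E(z_T-z_0)^2\le\frac52\mathbb E\tau/b$. Hence

$$\mathbb EH_T^2\le2\,\mathbb ER_T^2+\tfrac12\,\mathbb E(z_T-z_0)^2\le\frac{5\,\mathbb E\tau}b\le\frac{90n}{m\Delta}.\tag{7}$$

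**Conclusion.** Take $T$ to be the earlier of $\tau$ and the first time that $|X_t|\ge n$. If $X_T<n$, then either $X_T\le-n$ or $D_T\ge2n$. In both cases $X_T-D_T\le-n$, so

$$H_T\le-n+1+n/4\le-n/2.$$

By (7), this has probability at most $360/(mn\Delta)$. By (6), the probability of giving up in the first $\tau$ steps is at most $p\,\mathbb E\tau/n^2\le9/(mn\Delta)$.

Outside these two events, the protocol settles on the better arm by time $\tau$. If it is still running at time $\tau$, it needs at most $3bn^2$ further steps in expectation. Its expected duration is thus at most $\mathbb E\tau+3bn^2\cdot369/(mn\Delta)=O(mn/\Delta)$. ∎

**Theorem 3.1.** *Let $m\ge1$ and $n\ge4$.*

*(a) For $K$ arms, there is a PFA with $O(K^2nm^2)$ states such that, for all $B$ and $N$,*

$$Sw\le K(n^2+2),\qquad Reg=O\Big(K\Big(\frac N{mn}+m^5n+m^2n^2\Big)\Big).$$

*(b) For two arms and $n\ge4m$, there is a PFA with at most $9nm^2$ states such that, for all $B$ and $N$,*

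$$Sw\le n^2,\qquad Reg=O\Big(\frac N{mn}+mn\Big).$$

*Proof.* For (b), use a cold start, and play the arm settled on forever. Lemma 3.1 applies because $b\le mn/4$. The regret is at most $\Delta$ times the expected duration, plus $N\Delta$ times the probability of error.

For (a), follow the elimination tournament: compare arms 1 and 2, compare the winner with arm 3, and so on. Use a warm start in each comparison. Remembering the two arms multiplies the number of states by at most $K^2$. Each comparison takes at most $n^2+2$ switches and $m^5n+3m^2n^2$ steps in expectation.

Overwriting all $b$ cells takes at most $b^2$ expected steps. So a warm-up ends before this happens with probability at most $1/(mn)$. Conditional on its not doing so, $r_0\sim\mathrm{Bin}(b,\mu_{-1})$, and Lemma 3.1 applies. Thus, the mean of the winner of a comparison falls short of the larger of the two means by $O(1/(mn))$ in expectation. The final winner falls short of $\mu^*$ by at most the sum of these $K-1$ shortfalls. ∎

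*Proof of Theorem 2.1.* It remains to prove the upper bound. For a sufficiently small $c=c(K)>0$, take

$$n=\lfloor c\min(\sqrt W,S)\rfloor,\qquad m=\lfloor\sqrt{cS/n}\rfloor.$$

When $S$ and $W$ are large enough, $n\ge4$ and $m\ge1$. The PFA of Theorem 3.1(a) has at most $S$ states and makes at most $W$ expected switches. Moreover, $mn\ge\frac12\sqrt{cSn}=\Omega(\min(S^{1/2}W^{1/4},S))$. Its average regret is $O(K/(mn))$ in the limit, and indeed at every horizon $N\ge(mn)^6$. ∎

## 4 COMPARING PROTOCOLS

### 4.1 PAYING FOR EACH SWITCH

Suppose now that there are two arms, and that each switch costs one unit of reward. Let

$$R(S,N)=\inf_M\sup_B\big(Reg(M,B,N)+Sw(M,B,N)\big),$$

where $M$ ranges over PFAs with at most $S$ states and may depend on $N$.

**Theorem 4.1.** *For all $S,N\ge1$,*

$$R(S,N)=\Theta\Big(\frac NS+\frac{N^{4/5}}{S^{2/5}}+\sqrt N\Big).$$

The three terms dominate, in order, for $S\le N^{1/3}$, for $N^{1/3}\le S\le N^{3/4}$, and for $S\ge N^{3/4}$.

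*Proof.* Fix $M$, and let $R$ be its worst-case total cost. Every protocol has regret $\Omega(\sqrt N)$ on some two-armed Bernoulli bandit (Vogel 1960; Auer et al. 2002). So $R=\Omega(\sqrt N)$, and in particular $1+R=O(R)$.

Since $M$ is $(R/N,R)$-good for horizon $N$, Theorem 2.2 gives $R=\Omega(N/S)$ and $N/R=O(S^{1/2}R^{1/4}+R^{1/2})$. By the latter, either $R=\Omega(N^{4/5}S^{-2/5})$ or $R=\Omega(N^{2/3})$. In the second case, we again get

$$R=R^{3/5}R^{2/5}=\Omega\big(N^{2/5}(N/S)^{2/5}\big)=\Omega(N^{4/5}S^{-2/5}).$$

For the upper bound, if $S<288$, always play arm 1. Otherwise, let $s=\min(S/288,N^{3/4})\ge1$. The PFA of Theorem 3.1(b) has total cost $O(N/(mn)+n^2)$.

If $s\le N^{1/3}$, take $m=1$ and $n=4\lceil s\rceil$. This uses at most $72s$ states, and the cost is $O(N/s)$. If $s>N^{1/3}$, take

$$m=\lceil s^{3/5}N^{-1/5}\rceil,\qquad n=4\lceil N^{2/5}s^{-1/5}\rceil.$$

Then $n\ge4m$, because $s\le N^{3/4}$. Both quantities being rounded are at least 1, so $9nm^2\le288s\le S$. The cost is $O(N^{4/5}s^{-2/5})$. Substituting the value of $s$ gives the result in both cases. ∎

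If switches are free, the same argument with $m=1$ gives the rate $\Theta(N/S+\sqrt N)$. So a unit switching cost leaves the rate unchanged for agents with very little memory and for agents with a great deal. It hurts only those in between.

### 4.2 THE ASPIRATION-LEVEL PROTOCOL WITH MANY ARMS

The constants in Theorem 2.1 depend on $K$. When the gambler visits each arm a bounded number of times on average, we can also find the dependence on $K$, up to a logarithm.

Liu and Halpern's protocol starts at the highest aspiration level and lowers it after each unsuccessful tour of the arms. If all the arms are poor, this takes many tours. We add a single tour that calibrates the starting level.

**Theorem 4.2.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for all $K\ge2$ and $0<\epsilon\le\epsilon_0$, the least number of states of a PFA that is $(\epsilon,5K)$-good in the limit lies between $cK/\epsilon^2$ and $CK(\ln K)/\epsilon^2$.*

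*Proof.* The lower bound follows from (1). For the upper bound, let $m=\lceil2/\epsilon\rceil$, $n=m\lceil1+\ln5K\rceil$, and $p_r=(r-\frac12)/m$ for $1\le r\le m$.

A *trial* of arm $k$ at level $r$ starts a counter at 0. It repeatedly adds the reward of arm $k$ minus that of a virtual arm of mean $p_r$. The arm passes if the counter reaches $n$, and fails if it reaches $-n$. A trial ends with probability 1. The protocol has two phases.

1. Start with $r=1$. For $k=1,\ldots,K$, increase $r$ as long as $r<m$ and arm $k$ passes a trial at level $r$. Call the final level $r^*$.
2. For $r=r^*,r^*-1,\ldots,1$, try the arms in order at level $r$, and settle on the first that passes. If none ever does, settle on the current arm.

This takes $O(Kmn)$ states.

Call a trial *wrong* if it passes with $\mu_k<p_r$ or fails with $\mu_k>p_r$. The log-odds function has slope at least 4. So, by the gambler's ruin formula, a trial is wrong with probability at most $e^{-4n|\mu_k-p_r|}$.

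Let $Y$ be the largest value of $|\mu_k-p_r|$ in a wrong trial, or 0 if there is none. Each pair $(k,r)$ is tried at most twice, so for $x>0$,

$$\Pr(Y\ge x)\le4K\sum_{i\ge0}e^{-4n(x+i/m)}\le5Ke^{-4nx}.$$

Hence $\mathbb EY\le(1+\ln5K)/(4n)\le1/(4m)$.

In the first phase, either $r^*=m$ or a best arm failed at a level no higher than $r^*$. Also, either $r^*=1$ or some arm passed at level $r^*-1$. Thus $|p_{r^*}-\mu^*|\le Y+1/m$.

An unsuccessful tour at level $r$ implies that $p_r\ge\mu^*-Y$. So there are at most $2mY+2$ unsuccessful tours, and at most $2mY+4$ tours in all. The expected number of switches is therefore at most $5K$.

Every level used in the second phase has $p_r\ge\mu^*-Y-1/m$. An arm that passes at such a level has mean at least $\mu^*-2Y-1/m$. If no arm passes, then $\mu^*\le p_1+Y$, and the same bound holds for every arm. So the limiting average regret is at most $2\,\mathbb EY+1/m\le\epsilon$. ∎

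## 5 DISCUSSION

Liu and Halpern suggested that an aspiration level is the better device when switching is costly. Our results make this precise. An agent who rarely switches must pay the extra factor of $1/\epsilon$ in states that an aspiration level costs, whatever protocol she uses. An agent who wants the economy of the elimination tournament must switch order $1/\epsilon^2$ times. For a fixed number of arms, a single protocol with a moving aspiration level is optimal up to constants everywhere in between.

We have not determined the dependence on $K$ along the whole tradeoff. Theorem 2.2 gives $S=\Omega\big(K\epsilon^{-2}(1+W/K)^{-1/2}\big)$ whenever $1+W/K$ is at most a small constant times $\epsilon^{-2}$. Theorem 4.2 matches this up to $\ln K$ when $W=5K$. For larger $W$, our tournament loses a polynomial factor in $K$, partly because it remembers the names of two arms.

Theorem 4.1 is also restricted to two arms. With three, a long comparison between two equally poor arms is itself costly, and the exponents may change. Finally, our lower bound uses the fact that the transitions do not depend on time. It would be interesting to know how much walking a gambler saves by wearing a watch.

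## References

Assadi, S. and C. Wang (2020). Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *Proc. 52nd ACM Symposium on Theory of Computing*.

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing 32*(1), 48–77.

Berg, T., O. Ordentlich, and O. Shayevitz (2024). Statistical inference with limited memory: a survey. arXiv:2312.15225.

Chacon, R. V. and J. B. Walsh (1976). One-dimensional potential embedding. In *Séminaire de Probabilités X*, pp. 19–23.

Cover, T. M. and M. E. Hellman (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory 16*(2), 185–195.

Dym, H. and H. P. McKean (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press.

Hellman, M. E. and T. M. Cover (1970). Learning with finite memory. *Annals of Mathematical Statistics 41*(3), 765–782.

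Huang, R., Z. Lyu, X. Zhu, and Z. Huang (2026). Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.

Jain, A. and H. Tyagi (2018). Effective memory shrinkage in estimation. In *Proc. IEEE International Symposium on Information Theory*.

Leighton, F. T. and R. L. Rivest (1986). Estimating a probability using finite memory. *IEEE Transactions on Information Theory 32*(6), 733–742.

Liau, D., E. Price, Z. Song, and G. Yang (2018). Stochastic multi-armed bandits in constant space. In *Proc. 21st International Conference on Artificial Intelligence and Statistics*.

Liu, X. and J. Y. Halpern (2020). Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits. In *Proc. 36th Conference on Uncertainty in Artificial Intelligence*. arXiv:2006.16950.

Lyu, Z. and Z. Huang (2026). Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.

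Perchet, V., P. Rigollet, S. Chassang, and E. Snowberg (2016). Batched bandit problems. *Annals of Statistics 44*(2), 660–681.

Samaniego, F. J. (1973). Estimating a binomial parameter with finite memory. *IEEE Transactions on Information Theory 19*(5), 636–643.

Simchi-Levi, D. and Y. Xu (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.

Vogel, W. (1960). An asymptotic minimax theorem for the two armed bandit problem. *Annals of Mathematical Statistics 31*(2), 444–451.
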